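# Computing while waiting: gradient descent with random channel access in potential games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider players who seek a Nash equilibrium (NE) over a channel that carries one broadcast at a time. Each cost is smooth and convex in the player's own action. We ask whether all the players may keep taking local gradient steps while they wait for the channel. The answer depends on the access rule. Under memoryless random access, play approaches the NE set almost surely in every weighted potential game, with purely local step sizes and any number of steps between broadcasts. An acceptance test extends this to games with a continuous ordinal potential. Under round-robin access, the iteration without the test can fail in a strongly convex quadratic game with six players. For convex quadratic potentials, the critical local contraction factor per broadcast, uniformly in the number of players, is 1/3. Finally, suppose that the weighted potential is strongly convex and that a broadcast takes at least as long as a gradient step. Then random access yields a running time in which the computation term has no factor of the number of players. This time is worst-case optimal, up to a constant, among all schedules of ordinary local gradient steps and broadcasts.**

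## I. Introduction

Potential games [2] can be solved by letting the players improve their actions one at a time. In the distributed asynchronous gradient descent (DAGD) of Varma, Veetaseveera, Postoyan and Morărescu [1], the active player takes $M$ projected gradient steps and then broadcasts. That paper compares the DAGD with a distributed synchronous gradient descent (DSGD). The DAGD uses local step sizes and few messages, but leaves $N-1$ of the $N$ processors idle. The DSGD uses every processor, but needs a global step size and $N$ broadcasts per step.

This raises a simple question: *what happens in the DAGD if the waiting players keep computing?* The difficulty is that most of their work is then done against actions that have been abandoned by the time they speak.

The resulting iteration is an instance of the classical asynchronous gradient method [3], [4]. Its known guarantees require either a contraction property, such as diagonal dominance, or step sizes that shrink with the coupling and the delays, see also [5]. For asynchronous stochastic coordinate descent, linear speedup is proved in [6] when the number of overlapping updates is below a threshold that depends on the coupling. Delay-free step sizes are obtained in [7] for a different iteration, in which local steps do not accumulate. For games with a strong monotonicity property, [8], [9] analyze local steps between synchronizations. Their step size is inversely proportional to the number of local steps unless the coupling is weak. The methods of [10], [11] regularize the local problems according to the coupling, and all agents communicate in each round. In consensus optimization, [12] makes local steps provably useful by combining random communication times with control variates.

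We show that, in potential games, no such damping is needed if access to the channel is memoryless. Theorem 1 gives convergence to the NE set with the step sizes of the DAGD. Theorem 2 gives rates for convex weighted potentials. Theorem 3 shows that round robin, the order simulated in [1], can destroy convergence. On a family of quadratic games, the running time under random access is smaller by a factor of order $N$ than that of both the DAGD and the DSGD, however these are tuned. To our knowledge, convergence of this iteration with constant step sizes that ignore both the coupling and the communication rate is new. We do not compare with momentum methods.

The proof joins two known ideas. First, online gradient descent has a telescoping regret bound [13]. Applied with the player's last broadcast as the comparator, it shows that the private iterate is an improvement on average over time. Second, memoryless sampling sees time averages [14]. The rates also use the interpolation argument of randomized coordinate descent [15], [16].

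Section II sets up the problem. Section III contains the convergence and non-convergence results, and Section IV evaluates running times.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|x|_S$ for the distance from $x$ to a set $S$, and $\mathbf P_S$ for the projection on a compact convex set $S$.

## II. Problem statement

### A. Game model

The players are $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Player $i$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior, and a cost $J_i$ on $\mathcal X=\prod_j\mathcal X_j$. Its regret is
$$r_i(x):=J_i(x)-\min_{v\in\mathcal X_i}J_i(v,x_{-i}).$$
A profile is an $\epsilon$-NE if all regrets are at most $\epsilon$. The set of pure NE is denoted by $\mathcal X^*$.

*Definition 1 (Potentials [2]):* A function $\phi$ is a *weighted potential*, with weights $w_i>0$, if
$$\phi(v,x_{-i})-\phi(x)=w_i\big(J_i(v,x_{-i})-J_i(x)\big)$$
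for all $i$, $x\in\mathcal X$ and $v\in\mathcal X_i$. It is *exact* if all $w_i=1$. It is an *ordinal potential* if the two differences always have the same sign. We write $\phi^*=\min_{\mathcal X}\phi$. □

The next assumption is in force throughout. It places no bound on the coupling between players.

*Assumption 1:* The maps $J_i$ and $\nabla_iJ_i$ are continuous on $\mathcal X$. For each $x_{-i}$, the function $J_i(\cdot,x_{-i})$ is convex with an $L_i$-Lipschitz gradient. Player $i$ uses a step size $\gamma_i\in(0,L_i^{-1}]$. □

### B. Computing while waiting

Fix integers $M_i\ge1$. Let $F_i(v,x_{-i})$ be the result of applying $M_i$ times the step
$$v\mapsto\mathbf P_{\mathcal X_i}\big(v-\gamma_i\nabla_iJ_i(v,x_{-i})\big).$$
The map $F_i$ is continuous.

Each player has a *public* action $x_i$, which is the last one it broadcast, and a *private* iterate $y_i$. In slot $k$ the channel goes to player $\theta(k)$, where $\theta(k)=0$ means that no broadcast succeeds. We call the following iteration the *distributed overlapped gradient descent* (DOGD). The acceptance test in step 3, called the *guard*, is optional.

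> **Algorithm 1: The DOGD.** Start from $y(0)=x(0)\in\mathcal X$. In slot $k=0,1,\dots$:
>
> 1. All players compute $\hat y_i(k)=F_i(y_i(k),x_{-i}(k))$ in parallel.
> 2. Every $j\ne\theta(k)$ sets $x_j(k+1)=x_j(k)$ and $y_j(k+1)=\hat y_j(k)$.
> 3. If $i=\theta(k)\neq0$, player $i$ sets $x_i(k+1)=y_i(k+1)=\hat y_i(k)$ and broadcasts it. If the guard is used and $J_i(\hat y_i(k),x_{-i}(k))>J_i(x(k))$, it instead sets $x_i(k+1)=y_i(k+1)=x_i(k)$.

The DAGD is the variant in which only player $\theta(k)$ computes in step 1.

*Assumption 2 (Memoryless access):* The $\theta(k)$ are independent, and $\Pr(\theta(k)=i)=p$ for all $i\in\mathcal N$, where $p\in(0,1/N]$. □

*Remark 1:* No scheduler is needed. If each player attempts to transmit with probability $1/N$ and collisions are lost, as in slotted ALOHA, then Assumption 2 holds with $p\ge1/(eN)$. □

## III. Main results

### A. Convergence under memoryless access

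We start with a standard estimate, see e.g. [17], whose proof we include for completeness.

*Lemma 1:* Fix $i$ and $x_{-i}$. Let $f=J_i(\cdot,x_{-i})$, $v\in\mathcal X_i$ and $\hat v=F_i(v,x_{-i})$. For all $z\in\mathcal X_i$,
$$2M_i\gamma_i\big(f(\hat v)-f(z)\big)\le|v-z|^2-|\hat v-z|^2-\frac{1-\gamma_iL_i}{M_i}|\hat v-v|^2.\tag{1}$$
If $v$ minimizes $f$, then $\hat v=v$. Otherwise $f(\hat v)<f(v)$. □

*Proof:* We drop the index $i$. Let $v^0,\dots,v^M$ be the iterates, $s_m=v^m-v^{m-1}$ and $g=\nabla f(v^{m-1})$. Smoothness and convexity give
$$f(v^m)\le f(z)+\langle g,v^m-z\rangle+\tfrac L2|s_m|^2.$$
The projection gives $\gamma\langle g,v^m-z\rangle\le\langle s_m,z-v^m\rangle$. Hence
$$2\gamma\big(f(v^m)-f(z)\big)\le|v^{m-1}-z|^2-|v^m-z|^2-(1-\gamma L)|s_m|^2.$$
Taking $z=v^{m-1}$ shows that every nonzero step strictly decreases $f$. Moreover, $s_1=0$ exactly when $v$ is a minimizer. To obtain (1), sum over $m$ and use $f(v^m)\ge f(v^M)$ and $\sum_m|s_m|^2\ge|\hat v-v|^2/M$. ■

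For a weighted potential game, define
$$c_i:=\frac{p\,w_i}{M_i\gamma_i},\qquad\|u\|^2:=\sum_ic_i|u_i|^2.$$
Given $\bar x\in\mathcal X$ and $\alpha\in[0,\frac12]$, our Lyapunov function is
$$V_\alpha(x,y):=\phi(x)-\phi^*+\frac{1-\alpha}2\|y-x\|^2+\frac\alpha2\|y-\bar x\|^2.$$

*Lemma 2:* Consider a weighted potential game under Assumption 2. Let $(x^+,y^+)$ be the state one slot after $(x,y)$, with or without the guard, and let $z=x+\alpha(\bar x-x)$. Then
$$\mathbb E\,V_\alpha(x^+,y^+)-V_\alpha(x,y)\le p\Big(\sum_i\big[\phi(z_i,x_{-i})-\phi(x)\big]+\alpha^2\|x-\bar x\|^2-\tfrac14\|\hat y-x\|^2\Big).\tag{2}$$
□

*Proof:* We first treat the computation phase. We have
$$(1-\alpha)\|y-x\|^2+\alpha\|y-\bar x\|^2=\|y-z\|^2+\alpha(1-\alpha)\|x-\bar x\|^2.$$
Multiplying (1) by $c_i/2$ and summing over $i$ therefore gives
$$V_\alpha(x,\hat y)-V_\alpha(x,y)\le p\sum_i\big[\phi(z_i,x_{-i})-\phi(\hat y_i,x_{-i})\big].\tag{3}$$

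Next, suppose that player $i$ gets the channel. Put $\Delta_i=\phi(\hat y_i,x_{-i})-\phi(x)$, $u_i=\hat y_i-x_i$ and $e_i=x_i-\bar x_i$. If the player broadcasts $\hat y_i$, then $V_\alpha$ changes by
$$\Delta_i-\tfrac{1-\alpha}2c_i|u_i|^2.$$
If the guard rejects $\hat y_i$, then $\Delta_i>0$ and $V_\alpha$ changes by
$$-c_i\big(\tfrac12|u_i|^2+\alpha\langle u_i,e_i\rangle\big).$$
In both cases the change is at most $\Delta_i-\frac14c_i|u_i|^2+\alpha^2c_i|e_i|^2$. Multiply this by $p$, sum over $i$ and add (3). The terms $\phi(\hat y_i,x_{-i})$ cancel, which leaves (2). ■

This cancellation is why no coupling constant appears. It relies on the probability of a broadcast being the same in every slot.

*Theorem 1:* Under Assumption 2, for any $x(0)$ and any $M_1,\dots,M_N$, we have $|x(k)|_{\mathcal X^*}\to0$ almost surely in each of the following cases.

1) The game has a weighted potential, and the guard is either used or not.
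2) The game has a continuous ordinal potential, and the guard is used. □

*Proof:* 1) Lemma 2 with $\alpha=0$, together with $V_0\ge0$, gives
$$\sum_k\mathbb E\|\hat y(k)-x(k)\|^2\le\frac4p\big(\phi(x(0))-\phi^*\big).$$
So $\hat y(k)-x(k)\to0$ almost surely. Each $y_i(k+1)-x_i(k+1)$ equals either $0$ or $\hat y_i(k)-x_i(k)$. Thus
$$\|y(k+1)-x(k+1)\|\le\|\hat y(k)-x(k)\|,\tag{4}$$
and $y(k)-x(k)\to0$ as well. By continuity, every limit point $\bar x$ of $x(k)$ satisfies $F_i(\bar x_i,\bar x_{-i})=\bar x_i$ for all $i$. By Lemma 1, it is a NE. The claim follows from the compactness of $\mathcal X$.

2) The guard makes $\phi(x(k))$ nonincreasing. Fix $i$ and $\epsilon>0$, and consider the compact set
$$S=\{(x,v)\in\mathcal X\times\mathcal X_i:\ r_i(x)\ge\epsilon,\ J_i(v,x_{-i})\le J_i(x)\}.$$
On $S$ we have $J_i(F_i(v,x_{-i}),x_{-i})<J_i(x)$. Indeed, either $v$ is a best response, which $x_i$ is not, or $F_i$ strictly improves on $v$. Hence the continuous function $\phi(x)-\phi(F_i(v,x_{-i}),x_{-i})$ is at least some $\delta>0$ on $S$.

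Suppose that $r_i(x(k))\ge\epsilon$ and $\theta(k)=\theta(k+1)=i$. After slot $k$ we have $x_i=y_i=v$ with $(x(k),v)\in S$. Slot $k+1$ then publishes $F_i(v,x_{-i}(k))$, so $\phi(x(k))-\phi(x(k+2))\ge\delta$. By independence,
$$\delta p^2\sum_k\Pr\big(r_i(x(k))\ge\epsilon\big)\le2\big(\phi(x(0))-\phi^*\big).$$
By the Borel–Cantelli lemma, all regrets tend to $0$ almost surely. The claim follows from their continuity. ■

*Corollary 1:* In case 1), suppose that $\gamma_iL_i\le\frac12$ for all $i$, and let $D$ bound the diameters of the $\mathcal X_i$. For $0<\epsilon\le2D^2/\max_i\gamma_i$, the expected number of slots at which $x(k)$ is not an $\epsilon$-NE is at most
$$\frac{4D^2\big(\phi(x(0))-\phi^*\big)}{p\,\epsilon^2\min_iw_i\gamma_i}.$$
□

*Proof:* For $v=y_i$ and any $z_i\in\mathcal X_i$, the right side of (1) is at most
$$|y_i-x_i|^2-|\hat y_i-x_i|^2+2\langle\hat y_i-y_i,z_i-x_i\rangle-\frac{|\hat y_i-y_i|^2}{2M_i}.$$
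The last two terms sum to at most $2M_i|z_i-x_i|^2$. Using this estimate in place of (3), the expected change of $V_0$ is at most
$$p\sum_iw_i\big[J_i(z_i,x_{-i})-J_i(x)+|z_i-x_i|^2/\gamma_i\big].$$
If $r_i(x)\le\epsilon$, take $z_i=x_i$. Otherwise move $x_i$ a fraction $\gamma_i\epsilon/(2D^2)$ of the way to a best response. By convexity, the bracket is then at most $-\gamma_i\epsilon^2/(4D^2)$. Summing over $k$ gives the bound. ■

### B. Rates for convex potentials

*Assumption 3:* The game has a convex weighted potential $\phi$ with a minimizer $x^*$, and $M_i=M$ for all $i$. The matrices $H_i\succeq0$ satisfy, for all $x\in\mathcal X$ and $v\in\mathcal X_i$,
$$\phi(v,x_{-i})\le\phi(x)+\langle\nabla_i\phi(x),v-x_i\rangle+\tfrac12(v-x_i)^\top H_i(v-x_i).$$
□

One may always take $H_i=w_iL_iI$. For quadratic $\phi$, one may take the $i$-th diagonal block of the Hessian. We measure the error in two ways, one suited to best responses and one to gradient steps:
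$$\|u\|_B^2:=\sum_iu_i^\top H_iu_i,\qquad\|u\|_G^2:=\sum_i\frac{w_i}{\gamma_i}|u_i|^2.$$

*Theorem 2:* Under Assumptions 2–3, with or without the guard, let $A_k=\mathbb E\,\phi(x(k))-\phi^*$.

1) Suppose that $\kappa_B\ge1$ and $\kappa_G>0$ satisfy, for all $x\in\mathcal X$,
$$\|x-x^*\|_B^2\le2\kappa_B(\phi(x)-\phi^*),\qquad\|x-x^*\|_G^2\le2\kappa_G(\phi(x)-\phi^*).\tag{5}$$
Then
$$A_k\le\frac32\Big(1-\frac1{12\Lambda}\Big)^kA_0,\qquad\Lambda:=\frac{\kappa_B}p+\frac{\kappa_G}M.$$

2) In general, let $R_B$ and $R_G$ be the maxima of $\|x-x^*\|_B$ and $\|x-x^*\|_G$ on $\mathcal X$. Then
$$A_k\le\frac{8A_0+6R_B^2+6pR_G^2/M}{pk+8}.$$
□

*Proof:* Here $\|\cdot\|^2=\frac pM\|\cdot\|_G^2$. Take $\bar x=x^*$ and define
$$U_k=\mathbb E\|y(k)-x(k)\|^2,\qquad Y_k=\mathbb E\|y(k)-x^*\|^2,$$
$$Q_k=\mathbb E\big[\|x(k)-x^*\|_B^2+\|x(k)-x^*\|^2\big],$$
$$W_k(\alpha)=A_k+\Big(\frac{1-\alpha}2+\frac p4\Big)U_k+\frac\alpha2Y_k.$$
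Note that $W_k(\alpha)\ge A_k$. By Assumption 3, the sum in (2) is at most $-\alpha(\phi(x)-\phi^*)+\frac{\alpha^2}2\|x-x^*\|_B^2$. Together with (4), this yields
$$W_{k+1}(\alpha)\le W_k(\alpha)-p\big(\alpha A_k-\alpha^2Q_k+\tfrac14U_k\big).\tag{6}$$

1) Take $\alpha=1/(4p\Lambda)\le\frac14$. By (5), $\alpha Q_k\le A_k/2$. Since $Y_k\le2U_k+2Q_k$, we get $W_k\le\frac32A_k+U_k$. The bracket in (6) is therefore at least
$$\tfrac\alpha2A_k+\tfrac14U_k\ge\tfrac\alpha3W_k.$$
So $W_{k+1}\le(1-\frac1{12\Lambda})W_k$. Finally, $W_0\le\frac32A_0$ because $U_0=0$.

2) Let $R^2=R_B^2+pR_G^2/M$, so that $Q_k\le R^2$ and $Y_k\le R^2$. Put $t_k=pk+8$ and $\alpha_k=2/t_k\le\frac14$, with $\alpha_{-1}=\alpha_0$. Inserting $A_k\ge W_k(\alpha_k)-\frac34U_k-\frac12\alpha_kR^2$ in (6) gives
$$W_{k+1}(\alpha_k)\le(1-p\alpha_k)W_k(\alpha_k)+\tfrac32p\alpha_k^2R^2-\tfrac p{16}U_k.$$
Let $Z_k=W_k(\alpha_{k-1})$. As $0\le\alpha_{k-1}-\alpha_k\le p/32$, we have $W_k(\alpha_k)\le Z_k+\frac p{64}U_k$. Hence
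$$Z_{k+1}\le(1-2p/t_k)Z_k+6pR^2/t_k^2.$$
With $C=8A_0+6R^2$ we have $Z_0\le C/t_0$. If $Z_k\le C/t_k$, then $Z_{k+1}\le C(t_k-p)/t_k^2\le C/t_{k+1}$. The claim follows by induction. ■

*Remark 2:* Let $p=1/N$, so that $\Lambda=N\kappa_B+\kappa_G/M$. The first term is the usual complexity bound for exact best responses in random order. For a $\mu$-strongly convex exact potential and $\gamma_i=1/L_i$, we may take $\kappa_G=\max_iL_i/\mu$. So the second term contains neither $N$ nor the global Lipschitz constant of $\nabla\phi$. □

### C. Deterministic orders

The DAGD is analyzed in [1] for all orders that serve each player at least once in every $K$ consecutive slots, for some $K$. We call such orders *fair*. Fairness is not enough for the DOGD.

Consider quadratic costs with $\mu_iI\preceq\nabla_i^2J_i\preceq L_iI$ and $\mu_i>0$. The local contraction factor of one slot is
$$q:=\max_i(1-\gamma_i\mu_i)^{M_i}.$$

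*Theorem 3:* Consider the DOGD without the guard, with $\theta(k)\in\mathcal N$.

1) If the game has a convex quadratic weighted potential and $q<1/3$, then $|x(k)|_{\mathcal X^*}\to0$ for every $N$ and every fair order.

2) Let $M\ge1$, $q\in(0,1)$ and $N\ge3$ satisfy
$$2\sum_{r=1}^{N-1}q^r\cos\frac{\pi r}N>1+q^N.\tag{7}$$
There is a game on $[-1,1]^N$ with a strongly convex quadratic exact potential, and a step size giving the factor $q$ with $M_i=M$, for which the following holds. Under the order $\theta(k)=1+(k\bmod N)$, for almost every $x(0)$, the sequence $x(k)$ does not converge to the unique NE.

Condition (7) holds for every $q\in(1/3,1)$ once $N$ is large enough. It also holds for $N=6$ and $q=3/5$. □

*Proof:* 1) Let $A\succeq0$ be the Hessian of $\phi$, let $|v|_i^2=v^\top A_{ii}v$, and define
$$g_i(v)=\Big(2\big[\phi(v,x_{-i})-\min_{\mathcal X_i}\phi(\cdot,x_{-i})\big]\Big)^{1/2}.$$
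We use three facts.

- The $|\cdot|_i$-distance from $v$ to the best response is at most $g_i(v)$, by strong convexity.
- Applying $F_i$ multiplies $g_i$ by at most $q$. Indeed, by [18], a projected gradient step of size $\gamma\le1/L$ on an $L$-smooth, $\mu$-strongly convex function multiplies the optimality gap by at most $(1-\gamma\mu)^2$.
- If a player $j\ne i$ moves by $\Delta$, then $g_i(v)$ grows by at most $|\Delta|_j$.

For the third fact, take any $z\in\mathcal X_i$. Since $A\succeq0$, we have $(v-z)^\top A_{ij}\Delta\le|v-z|_i|\Delta|_j$. So the new value of $\phi(v,\cdot)-\phi(z,\cdot)$ is at most
$$\tfrac12\big(g_i(v)^2-g_i(z)^2\big)+\big(g_i(v)+g_i(z)\big)|\Delta|_j\le\tfrac12\big(g_i(v)+|\Delta|_j\big)^2.$$

Let $E_k=\max_ig_i(\hat y_i(k))$ and $h_k=g_{\theta(k)}(x_{\theta(k)}(k))$, both evaluated against $x(k)$. The broadcast in slot $k$ changes $2\phi$ by at most $E_k^2-h_k^2$. It moves the public action by at most $E_k+h_k$ in the speaker's norm. Thus $E_{k+1}\le q(2E_k+h_k)$, and so
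$$E_{k+1}^2\le3q^2(2E_k^2+h_k^2).$$
It follows that $2\phi(x(k))+3E_k^2$ decreases in slot $k$ by at least $(1-9q^2)(2E_k^2+h_k^2)$. Hence the speaker's regret and $x(k+1)-x(k)$ both tend to zero. By fairness and uniform continuity, all regrets tend to zero.

2) *The game.* Let $J_i=\phi=\frac12x^\top Ax$, where
$$A_{ii}=1,\qquad A_{ij}=\beta\cos\frac{\pi(i-j)}N\quad(i\ne j),\qquad\beta\in(0,1).$$
The matrix of cosines is a Gram matrix, so $A\succeq(1-\beta)I$ and the unique NE is $0$. Take $\gamma_i=\gamma=1-q^{1/M}$.

Let $\mathbb K_0=\mathbb Q(\gamma,\cos\frac\pi N)$. Choose $\beta$ transcendental over $\mathbb K_0$, and so close to $1$ that (7) still holds when its left side is multiplied by $\beta$. For almost every $x(0)$, the coordinates of $x(0)$ are algebraically independent over the countable field $\mathbb K_0(\beta)$. Fix such a point. Then $x(0)\neq0$, and $\beta$ is transcendental over $\mathbb K=\mathbb K_0(x(0))$. A projection returns either its argument or $\pm1$, so all iterates have coordinates in $\mathbb K(\beta)$.

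*A linear recurrence.* Suppose that $x(k)\to0$. Each private iterate is at most $NM$ gradient steps away from the player's last broadcast. So the private iterates also tend to $0$, and the projections are eventually inactive. From then on,
$$\hat y_i=qy_i-(1-q)\sum_{j\ne i}A_{ij}x_j.$$
Let $\xi_k$ be the value broadcast in slot $k$, multiplied by $(-1)^{\lfloor k/N\rfloor}$. Consider the $N$ slots ending with slot $k$. Player $\theta(k)$ sees the newest value of player $\theta(k-r)$ in the last $r$ of them, and the previous value in the others. These two values receive the total weights $1-q^r$ and $q^r-q^N$. Hence, for large $k$,
$$\xi_k+q^N\xi_{k-N}+\beta\sum_{r=1}^{N-1}\cos\frac{\pi r}N\Big[(1-q^r)\xi_{k-r}-(q^r-q^N)\xi_{k-r-N}\Big]=0.$$
Define $\chi(u)=1+q^Nu^N+\beta P(u)$, where
$$P(u)=\sum_{r=1}^{N-1}\cos\frac{\pi r}N\,u^r\big[1-q^r-(q^r-q^N)u^N\big].$$
The series $\Xi(u)=\sum_k\xi_ku^k$ converges for $|u|<1$. By the recurrence, $\chi\Xi$ is a polynomial over $\mathbb K(\beta)$.

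Since $\sum_{r=1}^{N-1}\cos\frac{\pi r}N=0$, we have
$$\chi(0)=1,\qquad\chi(1)=1+q^N-2\beta\sum_{r=1}^{N-1}q^r\cos\frac{\pi r}N<0.$$
Thus $\chi$ and $\chi\Xi$ have a common root in $(0,1)$.

*The polynomial $\chi$ is irreducible over $\mathbb K(\beta)$.* It has degree one in $\beta$. By Gauss's lemma, it suffices to show that $1+q^Nu^N$ and $P$ have no common root. If $\zeta=qu$ satisfies $\zeta^N=-1$, then
$$P(u)=(q^{-N}-1)\sum_{r=1}^{N-1}\zeta^r\cos\frac{\pi r}N.$$
The numbers $\zeta e^{\pm\mathrm i\pi/N}$ are distinct $N$-th roots of unity. So the sum equals $-1$ or $N/2-1$, and it is nonzero.

*Contradiction.* It follows that $\chi$ divides the polynomial $\chi\Xi$, so $\Xi$ is itself a polynomial. The state $(x,y)$ therefore reaches $(0,0)$ in finite time. Let $k$ be the last slot that starts from a nonzero state, and let $i=\theta(k)$. Then $\hat y(k)=0$ and $x_{-i}(k)=0$.

The cyclic predecessor $j$ of $i$ has $y_j(k)=x_j(k)=0$, because it has just spoken or $k=0$. Since $\hat y_j(k)=0$, Lemma 1 shows that $0$ is its best response. That is, $A_{ji}x_i(k)=0$. As $A_{ji}=\pm\beta\cos\frac\pi N\ne0$, we get $x(k)=0$. Then $0=\hat y(k)=qy(k)$, so the state at slot $k$ is zero, a contradiction.

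*Condition (7).* As $N\to\infty$, its left side tends to $2q/(1-q)$ by dominated convergence. This limit exceeds $1$ when $q>1/3$. For $N=6$ and $q=3/5$, the left side is $\sqrt3(q-q^5)+q^2-q^4>1.13$, while the right side is below $1.05$. ■

So round robin is safe for all $N$ only when a single slot already removes most of the local error. On the same games, memoryless access converges linearly for every $q<1$, by Theorem 2.

## IV. Performance evaluation

### A. The DAGD and DSGD

We use the time model of [1]. A gradient step takes time $\tau_P$, a broadcast takes time $\tau_C$, and broadcasts cannot overlap. With $M_i=M$, a slot of either the DAGD or the DOGD lasts $M\tau_P+\tau_C$. The DSGD is projected gradient descent on $\phi$ with a step size of at most $1/L$, where $L$ is the Lipschitz constant of $\nabla\phi$. Each of its iterations lasts $\tau_P+N\tau_C$.

### B. Running time

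For $\epsilon\in(0,1)$, let $T(\epsilon)$ be the time needed to achieve $\mathbb E\,\phi(x)-\phi^*\le\epsilon\,(\phi(x(0))-\phi^*)$.

*Corollary 2:* In the setting of Theorem 2, item 1), let $p=1/N$, $\tau_C\ge\tau_P$ and $M=\lceil\tau_C/\tau_P\rceil$. Then the DOGD satisfies
$$T(\epsilon)\le39\,\big(N\kappa_B\tau_C+\kappa_G\tau_P\big)\ln\frac2\epsilon.\tag{8}$$
□

*Proof:* By Theorem 2, $\lceil12\Lambda\ln\frac2\epsilon\rceil\le13\Lambda\ln\frac2\epsilon$ slots suffice. The duration of a slot is at most $3\tau_C$, and also at most $2M\tau_P$. Apply the first bound to the term $N\kappa_B$ of $\Lambda$, and the second to the term $\kappa_G/M$. ■

This choice of $M$ uses no information about the game. If $\tau_C<\tau_P$, then $M=1$ gives (8) with $\tau_C$ replaced by $\tau_P$.

### C. A matching example

Call a method a *local gradient schedule* if it starts from $y=x$ and uses only the following operations, in any order, possibly random or adaptive.

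- A player applies to $y_i$ a projected gradient step of size at most $1/L_i$ against $x_{-i}$. This takes that player time $\tau_P$.
- A player broadcasts, setting $x_i=y_i$. This occupies the channel for time $\tau_C$.
- A player resets $y_i=x_i$, at no cost.

This class contains the DAGD and the DOGD. It also contains the DSGD on the game below.

*Proposition 1:* Let $N\ge2$ and $2\le\kappa_B\le\kappa_G$. There is a quadratic exact potential game with $L_i=1$ that satisfies (5) for $\gamma_i=1$, and an initial profile, such that the following hold for all $\epsilon<1/18$.

1) Every local gradient schedule has
$$T(\epsilon)\ge\tfrac1{20}\big(N\kappa_B\tau_C+\kappa_G\tau_P\big)\ln\tfrac1{18\epsilon}.$$

2) The DAGD, with any order and any $M_i$, and the DSGD both have
$$T(\epsilon)\ge\tfrac18N\kappa_G\tau_P\ln\tfrac1{2\epsilon}.$$
□

*Proof:* Let $x_i=(a_i,b_i,d_i)\in[-1,1]^3$ and $\rho=1-1/\kappa_B$. Take $J_i=\phi=\phi_a+\phi_b+\phi_d$, where
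$$\phi_a=\frac{|a|^2}2-\frac\rho{N-1}\sum_{i<j}a_ia_j,\qquad\phi_b=\frac{|b|^2}{2\kappa_G},\qquad\phi_d=\frac{|d|^2+(\sum_id_i)^2}4.$$
Then $H_i=\operatorname{diag}(1,1/\kappa_G,1)$, $L_i=1$ and $L\ge(N+1)/2$. Also $\phi_a\ge|a|^2/(2\kappa_B)$ and $\phi_d\ge|d|^2/4$, so (5) holds with $x^*=0$. Start from $a_i=\sqrt{\kappa_B/\kappa_G}$, $b_i=1$ and $d_i=0$. Initially $\phi_a=\phi_b=\phi_0/2$, where $\phi_0=\phi(x(0))$.

*Computation.* A step of size $\gamma\le1$ multiplies the private value of $b_i$ by $1-\gamma/\kappa_G\ge e^{-2\gamma/\kappa_G}$. So at time $T$,
$$\phi\ge\tfrac12\phi_0\exp\Big(-\frac{4T}{\kappa_G\tau_P}\Big).\tag{9}$$
In the DAGD, all players together take at most $T/\tau_P$ steps. By Jensen's inequality, (9) then holds with $T$ replaced by $T/N$. In the DSGD we have $\gamma\le2/N$, so (9) holds with $T$ replaced by $2T/N$. This proves 2).

*Communication.* Let $\tilde a_i$ be the private value of $a_i$, and let $\ell_i=\frac\rho{N-1}\sum_{j\ne i}a_j$. A gradient step moves $\tilde a_i$ toward $\ell_i$ without passing it. Hence all three operations preserve the inequalities $0\le\ell_i\le\tilde a_i\le a_i$.

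Split the broadcasts into consecutive groups of $\lceil N/2\rceil$. Suppose that all $a_i\ge m$ when a group starts, and put
$$m'=\frac{\rho}{2-\rho}\,m=\frac{\kappa_B-1}{\kappa_B+1}\,m.$$
Before any broadcast of the group, at most $(N-1)/2$ of the other players have changed their values. By induction, each value broadcast in the group is at least $\rho(m+m')/2=m'$.

The ratio $m'/m$ is at least $\max\{\frac13,e^{-4/\kappa_B}\}$, and at most $1+2T/(N\tau_C)$ groups have started by time $T$. Therefore
$$\phi\ge\tfrac1{18}\phi_0\exp\Big(-\frac{16T}{N\kappa_B\tau_C}\Big).\tag{10}$$

Both (9) and (10) hold on every sample path. They give
$$4T(\epsilon)\ge\kappa_G\tau_P\ln\tfrac1{18\epsilon},\qquad16T(\epsilon)\ge N\kappa_B\tau_C\ln\tfrac1{18\epsilon}.$$
Adding these proves 1). ■

Thus, for $\tau_C\ge\tau_P$ and small $\epsilon$, the bound (8) is optimal among local gradient schedules up to an absolute constant. If moreover $\kappa_G\tau_P\ge N\kappa_B\tau_C$, the DOGD is faster on this game than both algorithms of [1] by a factor of order $N$. The gain comes from ill-conditioned local problems. When one gradient step already gives a best response, we may take $\kappa_G=\kappa_B$, and there is nothing to gain.

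## V. Conclusion

Under memoryless access, the waiting players of the DAGD can keep computing with their full local step sizes. Play approaches the NE set almost surely in weighted potential games, and in games with a continuous ordinal potential when the guard is used. For strongly convex weighted potentials and $\tau_C\ge\tau_P$, spending about equal time on computing and on broadcasting is worst-case optimal among local gradient schedules, up to a constant. Under round robin, the unguarded iteration can fail with six players, and $1/3$ is the critical contraction factor for convex quadratic potentials. We do not know whether the guard is necessary for ordinal potentials, or whether some deterministic order matches the guarantees of random access.
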